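# Shaken Once: Two Fixed Orders Can Replace Sampling in Sketch-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-project solvers such as Skotch and ASkotch are among the most scalable methods for full kernel ridge regression (KRR). Their convergence is governed by the smallest eigenvalue of the average Nyström projector. However, this link depends on drawing a new projector at every iteration. If $N$ projectors are stored and applied in one fixed order, convergence can be slower by a factor of order $N^2$, whichever order is chosen. We show that a second order repairs this. For any $N$ positive semidefinite contractions on $\mathbb R^n$, alternate between an arbitrary order and one random order that is drawn once and reused forever. This attains the rate of independent sampling up to a factor $O(\log^2(nN))$, or $O(\log(nN))$ with under-relaxation. Both factors are optimal up to $\log\log$ terms. The result also covers Gauss–Seidel, Kaczmarz and alternating projections, and it yields an accelerated KRR solver with no momentum parameters. Finally, for large blocks, two fixed shuffles of the data contract the error by a universal factor of about $0.2984$ per pass, which no independent sampling scheme can match in mean square.

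## 1 Introduction

Given a positive semidefinite (psd) kernel matrix $K\in\mathbb R^{n\times n}$, targets $y$ and a ridge $\lambda>0$, full KRR solves

$$K_\lambda w_\star=y,\qquad K_\lambda:=K+\lambda I .$$

The Skotch method of Rathore et al. (2024) repeatedly samples a block $\mathcal B\subseteq[n]$, builds a Nyström approximation $\hat K_{\mathcal{BB}}$ of $K_{\mathcal{BB}}$, computes a stepsize $\eta_{\mathcal B}$, and updates the weights in $\mathcal B$. The scaled error $x=K_\lambda^{1/2}(w-w_\star)$ is multiplied by $I-\hat\Pi$, where

$$\hat\Pi:=\eta_{\mathcal B}K_\lambda^{1/2}I_{\mathcal B}^T(\hat K_{\mathcal{BB}}+\rho I)^{-1}I_{\mathcal B}K_\lambda^{1/2}$$

is the *Nyström projector* with damping $\rho$. The expected squared error shrinks by a factor $1-\hat\mu$ per iteration, where $\hat\mu$ is the smallest eigenvalue of the average projector. ASkotch adds momentum.

There are good reasons to store $N$ projectors and apply them on a fixed schedule. Each Nyström approximation and stepsize is then computed once. The iteration also becomes a fixed linear map, so conjugate gradients can replace hand-set momentum.

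Unfortunately, the obvious schedule fails. Sun and Ye (2021) show that cyclic coordinate descent can be of order $N^2$ times slower than its randomized version. Their example is a KRR problem with a constant kernel, so shuffling beforehand does not help. Alternating the order with its reverse does not help either (Xiao et al., 2021). This raises a question:

> *Does $\hat\mu$ control the convergence of any short periodic schedule, or does it require continual sampling?*

We show that a period of two sweeps is enough. Table 1 summarizes the result.

| Schedule | Randomness | Iterations per digit of accuracy |
|---|---|---|
| Independent sampling | Every iteration | $O(1/\hat\mu)$, in expectation |
| One fixed order | Does not help | Can be $\Omega(N^2/\hat\mu)$ |
| **Two fixed orders** | One permutation | $O(L^2/\hat\mu)$ |
| **Two fixed orders, under-relaxed** | One permutation | $O(N+L/\hat\mu)$ |
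| **Two fixed orders with conjugate gradients** | One permutation | $O(N+\sqrt{NL/\hat\mu})$ |

*Table 1: Schedules for $N$ stored projectors. Here $L=\log(6nN/\delta)$. Each bold row holds with probability $1-\delta$, for all targets and initial points at once.*

### 1.1 Contributions

1. We prove that two fixed orders recover the sampling rate up to logarithmic factors for every family of psd contractions (Theorem 6). The first order may be adversarial, and no incoherence or spectral decay is assumed.
2. We show that these factors cannot be improved beyond replacing $\log n$ by $\log n/\log\log n$ (Proposition 8).
3. We recover the accelerated complexity of ASkotch, up to one logarithm, without its two momentum parameters (Corollary 7).
4. For exact block solves with large blocks, we determine the worst-case contraction per pass under two fixed shuffles of the data (Theorem 9).

### 1.2 Our Techniques

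**Technical Contribution 1:** *Comparing the two visits to each projector.* The progress of a sweep is a sum of psd quadratic forms, one per projector. Matrix concentration does not apply usefully to this sum, because a single term can dominate in some direction. With two orders, each projector acts at two points of the trajectory, and we apply concentration to the *difference* of these points. Each term is then bounded by the squared diameter of the trajectory.

**Technical Contribution 2:** *Bounding the diameter by the progress.* The squared diameter is at most, roughly, the geometric mean of the actual progress and the progress that sampling would make. This gives an inequality that can be solved for the actual progress. Since the diameter bound is random, we use a matrix Chernoff inequality whose normalization grows along the trajectory.

### 1.3 Roadmap

Section 2 gives the algorithms and Section 3 discusses earlier work. Section 4 introduces the quantities in the analysis, and Section 5 proves the central estimate. Section 6 derives the rates and lower bounds. Remaining proofs are in Appendix A.

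### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $\preceq$ for the Loewner order, and $\|x\|_A^2=x^TAx$. An unadorned norm is Euclidean or spectral. The matrix $I_{\mathcal B}$ selects the rows in $\mathcal B$, the $e_j$ are standard basis vectors, and $\mathbf 1$ is the all-ones vector. The ridge leverage scores are $\ell_i^\lambda=(KK_\lambda^{-1})_{ii}$. We set $d^\lambda=\sum_i\ell_i^\lambda$ and $d^\lambda_{\max}=n\max_i\ell_i^\lambda$. An $\epsilon$-approximate solution reduces the initial $K_\lambda$-norm error by a factor $\epsilon\le1/2$.

## 2 Algorithms

### 2.1 Two-Order Skotch

Fix blocks $\mathcal B_1,\dots,\mathcal B_N$, which may overlap, and a Nyström approximation for each. We use the stepsize analyzed by Rathore et al. (2024),

$$\eta_{\mathcal B}^{-1}=\max\left\{1,\ \lambda_{\max}\big((\hat K_{\mathcal{BB}}+\rho I)^{-1}(K_{\mathcal{BB}}+\lambda I)\big)\right\},$$

which ensures $0\preceq\hat\Pi\preceq I$. Exact sketch-and-project (SAP; Gower and Richtárik, 2015) is the case $\hat K_{\mathcal{BB}}=K_{\mathcal{BB}}$ and $\rho=\lambda$.

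**Algorithm 1 (Two-order Skotch).** Choose a relaxation $\omega\in(0,1]$ and draw one uniformly random permutation $\pi$ of $[N]$. Then repeat the following *cycle*: for $i=1,\dots,N,\pi(1),\dots,\pi(N)$, set $\mathcal B=\mathcal B_i$ and

$$w\leftarrow w-\omega\eta_{\mathcal B}I_{\mathcal B}^T(\hat K_{\mathcal{BB}}+\rho I)^{-1}I_{\mathcal B}(K_\lambda w-y).$$

One such update is an *iteration*. Let $T$ be the matrix by which a cycle multiplies the scaled error. If memory is scarce, the Nyström factors can be regenerated from stored seeds.

### 2.2 Acceleration Without Momentum Parameters

Given a vector $r$, run one cycle on $K_\lambda w=r$ from $w=0$, and then run the same cycle backwards. The output is $Mr$, where

$$M=K_\lambda^{-1/2}(I-T^TT)K_\lambda^{-1/2}.\tag{1}$$

If $\|T\|<1$, then $M$ is positive definite and the spectrum of $MK_\lambda$ lies in $[1-\|T\|^2,1]$. Our accelerated method is preconditioned conjugate gradients (PCG) with this $M$.

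## 3 Related Work

### 3.1 Cyclic and Reshuffled Methods

For a positive definite matrix with unit diagonal, Oswald and Zhou (2017) show that some single order reduces the squared error by a fraction of order $\omega\lambda_{\min}/(1+\omega\lambda_{\max})^2$ per sweep. Here $\lambda_{\max}$ can be nearly $n$, and the example of Sun and Ye (2021) shows that the resulting loss is real. Our bound has the same form, with $\lambda_{\max}$ replaced by a logarithm.

Drawing a new permutation for every sweep avoids this loss. Lee and Wright (2019) and Kim et al. (2025) prove this for structured quadratics. A recent preprint (arXiv:2612.09654) shows that randomly permuted coordinate descent matches the worst-case complexity of independent sampling, and Liu (2026) obtains a related comparison for stochastic gradient descent. These guarantees average over new permutations and do not transfer to reused ones: in the Sun–Ye example, new permutations are fast although every repeated permutation is slow. De Sa et al. (2026) analyze reused orders for Gaussian data. We know of no earlier worst-case guarantee near the sampling rate for a bounded number of fixed orders.

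### 3.2 Stored Blocks for Full KRR

Fixed blocks for kernel systems are studied by Tu et al. (2017) and Wu et al. (2024). Dereziński et al. (2025b) show that a small random collection of stored blocks preserves the average projector, and they tune momentum adaptively. Their method still samples from the collection at each iteration. We use their argument to build the collection in Corollary 7.

Our results concern the schedule. They do not improve the best asymptotic arithmetic cost of full KRR (Dereziński et al., 2025a).

## 4 Key Quantities in the Analysis of Two-Order Skotch

### 4.1 Pools and Dissipation

**Definition 1 (Pool).** A *pool* is a list of symmetric $n\times n$ matrices $0\preceq\hat\Pi_1,\dots,\hat\Pi_N\preceq I$ with $\hat\mu:=\lambda_{\min}\big(\frac1N\sum_i\hat\Pi_i\big)>0$.

Set

$$P_i=\omega\hat\Pi_i,\qquad \Sigma=\sum_{i=1}^NP_i,\qquad \|x\|_i^2=x^TP_ix .$$

Write the schedule as $(i_1,\dots,i_{2N})=(1,\dots,N,\pi(1),\dots,\pi(N))$. The trajectory from $x_0$ is $x_t=(I-P_{i_t})x_{t-1}$, so $x_{2N}=Tx_0$.

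**Definition 2 (Dissipation).** Let $\mathcal E_t:=\sum_{s=1}^t\|x_{s-1}\|_{i_s}^2$ and $\mathcal E:=\mathcal E_{2N}$.

### 4.2 One-Cycle Analysis

Since $(I-P_i)^2\preceq I-P_i$, the norms $\|x_t\|$ are nonincreasing and

$$\|x_{2N}\|^2+\mathcal E\le\|x_0\|^2.\tag{2}$$

It therefore suffices to find a point $v$ of the trajectory at which $\|v\|_\Sigma^2$ is not much larger than $\mathcal E$. To control how far the trajectory moves, fix $\beta>0$ and define

$$h_t(x_0,v):=\|x_0-v\|^2+2\beta\|v\|_\Sigma^2+\beta^{-1}\mathcal E_t .$$

This is a positive definite quadratic form in $(x_0,v)\in\mathbb R^{2n}$, and it is nondecreasing in $t$. The form $h_{N+j-1}$ depends on $\pi$ only through $\pi(1),\dots,\pi(j-1)$.

**Lemma 3 (Confinement).** *For all $x_0,v$ and $0\le s\le t\le2N$, we have $\|x_s-v\|^2\le h_t(x_0,v)$. If $v$ is a point of the trajectory, then*

$$h_{2N}(x_0,v)\le4\beta\|v\|_\Sigma^2+2(1+\beta^{-1})\mathcal E .$$

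The proof is in Appendix A.1. Estimates of this type are standard for incremental methods (Nedić and Bertsekas, 2001) and for products of projections (Gao, 2015).

## 5 Pathwise Analysis of the Dissipation

This section proves the following estimate. From now on, $\delta\in(0,1)$ and $L:=\log(6nN/\delta)$.

**Theorem 4 (Lower bound on the dissipation).** *There is an absolute constant $C$ with the following property. For every pool and every $\omega\in(0,1]$, with probability at least $1-\delta$ over $\pi$,*

$$\min_{0\le t\le2N}\|x_t\|_\Sigma^2\le C(1+\omega L)^2\,\mathcal E\qquad\text{for all }x_0\in\mathbb R^n .$$

The proof gives $C=2.2\cdot10^8$, which we have not tried to optimize.

### 5.1 Matrix Chernoff Bounds with a Growing Normalization

**Lemma 5.** *Let $(\mathcal F_j)$ be a filtration. For $j\in[J]$, let $W_j$ be $\mathcal F_j$-measurable and $H_j$ be $\mathcal F_{j-1}$-measurable symmetric $d\times d$ matrices with*

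$$0\preceq W_j\preceq H_j,\qquad 0\prec H_1\preceq\dots\preceq H_J .$$

*Put $\bar W_j=\mathbb E[W_j\mid\mathcal F_{j-1}]$. Each of the following holds with probability at least $1-\delta$:*

$$\text{(a)}\quad\sum_j\bar W_j\preceq2\sum_jW_j+2\log(dJ/\delta)\,H_J,$$

$$\text{(b)}\quad\sum_jW_j\preceq2\sum_j\bar W_j+\log(dJ/\delta)\,H_J .$$

The proof, in Appendix A.2, adapts the martingale method of Tropp (2011). The idea of a growing normalization is familiar from online spectral sparsification (Cohen et al., 2016) and its later extensions to adaptive streams.

### 5.2 Proof of Theorem 4

Let $\theta=\omega L$, $\beta=1/(20880\,\theta)$ and $J=\lceil N/2\rceil$. Write $h=h_{2N}(x_0,v)$, and define

$$R=\{\pi(J),\dots,\pi(N)\},\qquad\Sigma_R=\sum_{i\in R}P_i,\qquad u_j=x_{N+j-1}.$$

Thus $P_i$ acts on $x_{i-1}$ in the first sweep, and $P_{\pi(j)}$ acts on $u_j$ in the second.

Let $\mathcal F_j$ be generated by $\pi(1),\dots,\pi(j)$. Given $\mathcal F_{j-1}$, the index $\pi(j)$ is uniform on the unused indices. For $j\le J$, these include $R$ and number between $J$ and $2J$. Hence any nonnegative $\mathcal F_{j-1}$-measurable function $f$ on $[N]$ satisfies, for every outcome,

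$$\frac1{2J}\sum_{i\in R}f(i)\le\mathbb E[f(\pi(j))\mid\mathcal F_{j-1}]\le\frac1J\sum_{i=1}^Nf(i).\tag{3}$$

We apply Lemma 5 three times, each with failure probability $\delta/3$, so its logarithm is at most $L$. In the first two applications, the matrices are quadratic forms in $(x_0,v)\in\mathbb R^{2n}$. The conclusions then hold for all pairs $(x_0,v)$ simultaneously, which lets us choose $v$ after seeing $\pi$.

*Step 1: Comparing the two visits.* For $j\le J$, take

$$W_j=\|u_j-x_{\pi(j)-1}\|_{\pi(j)}^2,\qquad H_j=4\omega h_{N+j-1}.$$

Lemma 3 and $P_i\preceq\omega I$ give $W_j\preceq H_j$. Moreover,

$$\sum_jW_j\le2\sum_j\left(\|u_j\|_{\pi(j)}^2+\|x_{\pi(j)-1}\|_{\pi(j)}^2\right)\le2\mathcal E .$$

Part (a) of Lemma 5 and (3) yield

$$\frac1J\sum_{j\le J}\sum_{i\in R}\|u_j-x_{i-1}\|_i^2\le8\mathcal E+16\theta h .$$

Since $\sum_{i=1}^N\|x_{i-1}\|_i^2\le\mathcal E$, it follows that

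$$a:=\frac1J\sum_{j\le J}\|u_j\|_{\Sigma_R}^2\le18\mathcal E+32\theta h .\tag{4}$$

*Step 2: The first half of the random sweep.* Take $W_j=\|u_j-v\|_{\pi(j)}^2$ and $H_j=\omega h_{N+j-1}$. Lemma 3 again gives $W_j\preceq H_j$. Part (b) and (3) yield

$$\sum_{j\le J}\|u_j-v\|_{\pi(j)}^2\le\frac2J\sum_{j\le J}\|u_j-v\|_\Sigma^2+\theta h .\tag{5}$$

*Step 3: Comparing $\Sigma_R$ with $\Sigma$.* Reveal $\pi$ backwards, and take $W_j=P_{\pi(N+1-j)}$ and $H_j=\omega I$ for $j\le|R|$. Indices outside $R$ remain unrevealed throughout, so $\bar W_j\succeq(\Sigma-\Sigma_R)/N$. As $|R|\ge N/2$, part (a) gives $\frac12(\Sigma-\Sigma_R)\preceq2\Sigma_R+2\theta I$. That is,

$$\Sigma\preceq5\Sigma_R+4\theta I .\tag{6}$$

*Step 4: Choosing $v$.* Suppose (4)–(6) hold, and fix $x_0$. Choose $v\in\{u_1,\dots,u_J\}$ with $\|v\|_{\Sigma_R}^2\le a$. By (6) and Lemma 3,

$$\frac1J\sum_{j\le J}\|u_j-v\|_\Sigma^2\le20a+4\theta h .$$

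The left side of (5) is therefore at most $40a+9\theta h$. Every index outside $R$ equals $\pi(j)$ for some $j\le J$, so

$$\begin{aligned}\|v\|_\Sigma^2&\le\|v\|_{\Sigma_R}^2+2\sum_{j\le J}\|u_j\|_{\pi(j)}^2+2\sum_{j\le J}\|u_j-v\|_{\pi(j)}^2\\&\le81a+2\mathcal E+18\theta h\\&\le1460\,\mathcal E+2610\,\theta h .\end{aligned}$$

Because $v$ lies on the trajectory, the second part of Lemma 3 applies. Our choice of $\beta$ gives

$$2610\,\theta h\le\tfrac12\|v\|_\Sigma^2+5220\,\theta(1+20880\,\theta)\,\mathcal E .$$

Rearranging proves $\|v\|_\Sigma^2\le C(1+\theta)^2\mathcal E$. ∎

## 6 Convergence of Two-Order Skotch

We can now state the main result.

**Theorem 6 (Convergence with two fixed orders).** *For every pool, each of the following holds with probability at least $1-\delta$ over $\pi$.*

1. *For a given $\omega\in(0,1]$,*
$$\|T\|^2\le\left(1+\frac{\omega N\hat\mu}{C(1+\omega L)^2}\right)^{-1}.$$
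*With $\omega=1/L$, an $\epsilon$-approximate solution takes $O\big((N+L/\hat\mu)\log(1/\epsilon)\big)$ iterations.*

2. *For $\omega=1$,*
$$\|T\|^2\le\exp\left(-\frac{N\hat\mu}{8CL^2}\right).$$
*An $\epsilon$-approximate solution takes $O\big(N+L^2\hat\mu^{-1}\log(1/\epsilon)\big)$ iterations.*

3. *For a pool of Nyström projectors and $\omega=1/L$, PCG with preconditioner (1) finds an $\epsilon$-approximate solution at the cost of $O\big((N+\sqrt{NL/\hat\mu})\log(1/\epsilon)\big)$ iterations.*

The proof is in Section 6.4. One successful draw of $\pi$ serves for all right-hand sides, including ones chosen adaptively.

Theorem 6 also applies to classical methods:

- **Gauss–Seidel.** For $A\succ0$ with unit diagonal, take $\hat\Pi_i=A^{1/2}e_ie_i^TA^{1/2}$. Then $N\hat\mu=\lambda_{\min}(A)$, and (1) achieves condition number $O(\log(n/\delta)/\lambda_{\min}(A))$, however large $\lambda_{\max}(A)$ is.
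- **Kaczmarz.** For a consistent system with unit rows $a_i$ and full column rank, take $\hat\Pi_i=a_ia_i^T$. Then $N\hat\mu$ is the squared smallest singular value.
- **Alternating projections.** For subspaces of any dimensions, let $\hat\Pi_i$ project onto the orthogonal complement of the $i$-th subspace, and work orthogonally to their intersection.

### 6.1 Recovering the Rate of ASkotch

Suppose $\rho\ge\lambda$ and $1\le k\le n$, and that a random Nyström projector satisfies

$$\mathbb E[\hat\Pi]\succeq\frac{\lambda}{8\rho}K_\lambda\left(K_\lambda+\frac{\lambda n}kI\right)^{-1}.\tag{7}$$

Rathore et al. (2024, Section 5.3 and Appendix B) establish (7) under the hyperparameters of their convergence theorem. These include $k\ge2d^\lambda$ and leverage score blocks of size $\Omega(k\log^3n)$.

**Corollary 7 (Acceleration for full KRR).** *Assume (7), and put $\nu=16\max\{\rho/\lambda,n/k\}$. Draw a pool of $N$ independent projectors, where $N$ is the least positive integer with $N\ge4\nu L$. With probability at least $1-2\delta$, PCG with $\omega=1/L$ finds an $\epsilon$-approximate solution for every $y$ at the cost of*

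$$O\left(L\max\left\{\sqrt{\frac\rho\lambda}\,\frac nk,\ \frac\rho\lambda\sqrt{\frac nk}\right\}\log\frac1\epsilon\right)$$

*iterations.*

This is the iteration bound of ASkotch multiplied by $L$. The proof is in Appendix A.3.

### 6.2 Are the Logarithms Necessary?

They are, up to $\log\log n$ factors, for every relaxation.

**Proposition 8 (Lower bounds).** *Fix $\omega\in(0,1]$ and a sufficiently large $n$. For all sufficiently small $\lambda$, each statement below holds for some KRR problem whose $N=n$ single-coordinate SAP projectors satisfy $N\hat\mu=\lambda$.*

1. *A sweep in any one order has spectral radius at least $1-160\,\omega N\hat\mu/(1+\omega n)^2$.*
2. *With probability at least $1-e^{-\sqrt n/2}$, the matrix $T$ has spectral radius at least $1-320\,\omega N\hat\mu/(1+\omega k)^2$, where $k=\Theta(\log n/\log\log n)$.*

Part 1 is the example of Sun and Ye (2021) with relaxation added. Part 2 uses many small copies of it. The proof is in Appendix A.4.

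### 6.3 When Does a Fixed Schedule Beat Sampling?

So far, both sweeps have used the same blocks. For KRR we can also shuffle the data points twice and cut each shuffle into blocks. Fix $2\le m\le n$, and let $b=n/m$. Give each point two independent uniform labels in $[m]$. On odd passes, visit the blocks defined by the first labels in the order $1,\dots,m$. On even passes, use the second labels. Define

$$\gamma_\star:=\max_{x>0}\left(\frac{1-e^{-x}}x-e^{-x}\right)\approx0.2984,$$

and let $x_\star\approx1.793$ be the maximizer.

**Theorem 9 (Universal rate per pass).** *Let $0<\xi\le1/200$ and $b\ge4\xi^{-2}d^\lambda_{\max}\log(6n^2/\delta)$. With probability at least $1-\delta$, for all $y$, all $w_0$ and all $t\ge2$, the exact SAP iterate after $t$ passes satisfies*

$$\|w_t-w_\star\|_{K_\lambda}\le12\,(\gamma_\star+106\xi)^{t-2}\,\|w_0-w_\star\|_{K_\lambda}.$$

*The constant $\gamma_\star$ cannot be decreased.*

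The proof is in Appendix A.5.

For comparison, draw blocks independently from any fixed distribution with $\mathbb E|\mathcal B|\le b$. Some coordinate $i$ is drawn with probability at most $1/m$. Until it is drawn, its weight does not change, even under the momentum of ASkotch. Starting from $w_0=w_\star+e_i$, the mean squared error after $mt$ iterations is thus at least $\lambda(1-1/m)^{mt}$.

The asymptotic root-mean-square factor per pass is therefore at least $(1-1/m)^{m/2}$. This is at least $1/2$ and tends to $e^{-1/2}\approx0.607$. For large $m$ and small $\xi$, every independent sampler needs at least $2.4$ times as many passes per digit as the fixed schedule.

**Remark 10.** Nonuniform leverage scores can be handled by subdivision (Anari and Dereziński, 2020; Rathore et al., 2024). For $\alpha>0$, split point $i$ into $t_i=1+\lfloor\alpha n\ell_i^\lambda/d^\lambda\rfloor$ copies, each scaled by $t_i^{-1/2}$. This defines an isometry $V$. The problem with kernel $VKV^T$ and targets $Vy$ has solution $Vw_\star$, at most $(1+\alpha)n$ points, and $d^\lambda_{\max}\le(1+1/\alpha)d^\lambda$.

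### 6.4 Proof of Theorem 6

Let $\sigma=\lambda_{\min}(\Sigma)=\omega N\hat\mu$.

*Part 1.* Every $t\le2N$ satisfies $\|x_t\|_\Sigma^2\ge\sigma\|x_{2N}\|^2$. Theorem 4 and (2) give

$$\sigma\|x_{2N}\|^2\le C(1+\omega L)^2\left(\|x_0\|^2-\|x_{2N}\|^2\right)$$

for all $x_0$, which rearranges to the claim.

*Part 2.* Note that $L>1$. If $\sigma\le40L$, then $s:=\sigma/(4CL^2)\le1$, and Part 1 gives $\|T\|^2\le(1+s)^{-1}\le e^{-s/2}$.

Suppose instead that $\sigma>40L$, and use the notation of Section 5.2. Let $F_j$ be the squared Frobenius norm of $(I-P_{\pi(j)})\cdots(I-P_{\pi(1)})$, with $F_0=n$. Let $A_j$ be the event $\sum_{l\ge j}P_{\pi(l)}\succeq(\sigma/10)I$. These events decrease in $j$, and $A_j\in\mathcal F_{j-1}$. On $A_j$,

$$\mathbb E[F_j\mid\mathcal F_{j-1}]\le\left(1-\frac\sigma{10N}\right)F_{j-1}.$$

Hence $\mathbb E[F_J1_{A_J}]\le ne^{-\sigma/20}$. Inequality (6) implies $A_J$ and fails with probability at most $\delta/3$. By Markov's inequality, with probability at least $1-\delta$,

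$$\|T\|^2\le F_J\le\frac{3n}\delta e^{-\sigma/20}\le e^{-\sigma/40}.$$

This is stronger than required.

*Part 3.* By Part 1 and (1), the preconditioned condition number is at most $1+4CL/(N\hat\mu)$. Each PCG step uses $4N$ block updates and one product with $K_\lambda$. The blocks cover $[n]$ because $\hat\mu>0$, so this product costs at most $N$ block updates. The standard PCG bound completes the proof. ∎

## 7 Conclusion

The average Nyström projector governs convergence even without continual sampling. One fixed order can lose a factor of order $N^2$, while two lose only logarithms.

Our results are theoretical and our constants are large, so the practical gain remains to be measured. Two questions also remain open. One is to close the $\log\log n$ gap between Theorem 6 and Proposition 8. The other is to determine how the loss decreases as more fixed orders are added.

## Appendix A. Proofs of Results Appearing in the Main Paper

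### A.1 Proof of Lemma 3

Write $P=P_{i_t}$ and $x=x_{t-1}$. Then

$$\|x_t-v\|^2-\|x-v\|^2=2v^TPx-2\|x\|_P^2+\|Px\|^2 .$$

We have $0\le\|Px\|^2\le\|x\|_P^2$ and $|2v^TPx|\le\beta\|v\|_P^2+\beta^{-1}\|x\|_P^2$. Therefore

$$-\beta\|v\|_P^2-(2+\beta^{-1})\|x\|_P^2\ \le\ \|x_t-v\|^2-\|x-v\|^2\ \le\ \beta\|v\|_P^2+\beta^{-1}\|x\|_P^2 .$$

Each projector occurs twice in a cycle, so summing the upper bounds proves the first claim. If $v=x_s$, summing the lower bounds up to time $s$ gives

$$\|x_0-v\|^2\le2\beta\|v\|_\Sigma^2+(2+\beta^{-1})\mathcal E .$$

Substituting this into $h_{2N}$ proves the second claim. ∎

### A.2 Proof of Lemma 5

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for a fixed symmetric $A$ and a random symmetric $X$,

$$\mathbb E\operatorname{Tr}\exp(A+X)\le\operatorname{Tr}\exp(A+\log\mathbb Ee^X).$$

Set $Y_j=\sum_{s\le j}(\frac12\bar W_s-W_s)$ for part (a), and $Y_j=\sum_{s\le j}(W_s-2\bar W_s)$ for part (b). Define

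$$\Psi_j=\operatorname{Tr}\exp\big(H_j^{-1/2}Y_jH_j^{-1/2}\big).$$

Condition on $\mathcal F_{j-1}$. The matrix $V=H_j^{-1/2}W_jH_j^{-1/2}$ lies between $0$ and $I$, so $e^{-V}\preceq I-V/2$ and $e^V\preceq I+2V$. Operator monotonicity of the logarithm gives $\log\mathbb Ee^{-V}\preceq-\frac12\mathbb EV$ and $\log\mathbb Ee^V\preceq2\mathbb EV$. In both parts, we obtain

$$\mathbb E[\Psi_j\mid\mathcal F_{j-1}]\le\operatorname{Tr}\exp\big(H_j^{-1/2}Y_{j-1}H_j^{-1/2}\big).\tag{8}$$

For $j=1$, the right side is $d$. For $j\ge2$, its exponent is $B^TAB$, where

$$A=H_{j-1}^{-1/2}Y_{j-1}H_{j-1}^{-1/2},\qquad B=H_{j-1}^{1/2}H_j^{-1/2},\qquad\|B\|\le1 .$$

If $A_+$ is the positive part of $A$, the ordered eigenvalues satisfy

$$\lambda_i(B^TAB)\le\lambda_i(B^TA_+B)\le\lambda_i(A_+)=\max\{\lambda_i(A),0\}.$$

So the right side of (8) is at most $\Psi_{j-1}+d$, and $\mathbb E\Psi_J\le dJ$. Markov's inequality gives $Y_J\preceq\log(dJ/\delta)H_J$ with probability at least $1-\delta$. ∎

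### A.3 Proof of Corollary 7

The matrix $\eta_{\mathcal B}^{-1}(\hat K_{\mathcal{BB}}+\rho I)$ dominates both $(K_\lambda)_{\mathcal{BB}}$ and $\rho I$, and hence their average. Every $A\succ0$ satisfies $I_{\mathcal B}^T(A_{\mathcal{BB}})^{-1}I_{\mathcal B}\preceq A^{-1}$. Together with (7), these facts give

$$\hat\Pi\preceq2K_\lambda(K_\lambda+\rho I)^{-1}\preceq\nu\,\mathbb E[\hat\Pi].$$

Apply Lemma 5(a) with $W_j=\hat\Pi_j$ and $H_j=\nu\mathbb E[\hat\Pi]$. Since $N\ge4\nu L$, with probability at least $1-\delta$ we have $\frac1N\sum_j\hat\Pi_j\succeq\frac14\mathbb E[\hat\Pi]$. By (7), the pool then has $\hat\mu\ge\lambda k/(64\rho n)$. Substitute this and $N=O(\nu L)$ into Part 3 of Theorem 6. ∎

### A.4 Proof of Proposition 8

Let $K=(1-\lambda)\mathbf 1\mathbf 1^T$ have size $k\ge6$. Then $K_\lambda$ has unit diagonal and smallest eigenvalue $\lambda$. By symmetry, all orders are equivalent. Under a repeated order, the coordinate error $z_t$ written at iteration $t$ satisfies

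$$z_t=(1-\omega)z_{t-k}-\omega(1-\lambda)\sum_{j=1}^{k-1}z_{t-j}.$$

The sequence $z_t=q^t$, with $q\notin\{0,1\}$, solves this recurrence when

$$(q^k-1)\frac{q-1+\omega}{q-1}=\omega\lambda\sum_{j=1}^{k-1}q^j .$$

In that case, $q^k$ is an eigenvalue of the sweep. At $\lambda=0$, the number $\zeta=e^{2\pi\mathrm i/k}$ is a simple root. The implicit function theorem gives a nearby root with

$$q^k=1-\omega\lambda\frac{\zeta-1}{\zeta-1+\omega}+O(\lambda^2).$$

Put $s=|\zeta-1|\le\min\{1,2\pi/k\}$. Using $\operatorname{Re}(\zeta-1)=-s^2/2$, we find

$$\operatorname{Re}\frac{\zeta-1}{\zeta-1+\omega}=\frac{(1-\omega/2)s^2}{\omega^2+(1-\omega)s^2}\le\frac{2s^2}{\omega^2+s^2}\le\frac{16\pi^2}{(1+\omega k)^2}.$$

Thus $|q^k|\ge1-160\,\omega\lambda/(1+\omega k)^2$ for small $\lambda$. Taking $k=n$ proves Part 1.

For Part 2, let $k$ be the largest integer with $k\cdot k!\le\sqrt n$. Make $K$ block diagonal, with $\lfloor n/k\rfloor$ copies of the matrix above and diagonal entries $1-\lambda$ on the remaining coordinates. The random order agrees with the first order on each copy with probability $1/k!$, independently across copies. Some copy therefore agrees, except with probability at most $\exp(-n/(2k\cdot k!))\le e^{-\sqrt n/2}$. On that copy, a cycle consists of two identical sweeps, so $q^{2k}$ is an eigenvalue of $T$. ∎

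### A.5 Proof of Theorem 9

Dividing $K$ and $y$ by $\lambda$, we may assume $\lambda=1$. Let $\phi_i$ be the $i$-th column of $K^{1/2}$. Let $Z_t\in\mathbb R^{n\times mn}$ have $i$-th row $(e_j\otimes\phi_i)^T$, where $j$ is the label of point $i$ in pass $t$. Define

$$S=I_m\otimes\frac Km,\qquad Q=\frac{\mathbf 1\mathbf 1^T}m\otimes I_n,\qquad\Lambda=S+\frac1mI,$$

and the norms $|u|=\|\Lambda^{1/2}u\|$ and $|r|_*=\|\Lambda^{-1/2}r\|$. The orthogonal projector $Q$ commutes with $\Lambda$.

*Step 1: Concentration.* The matrices

$$\Delta_t=Z_t^TZ_t-S,\qquad\Gamma_t=Z_{t+1}^TZ_t-QS$$

are sums of $n$ independent centered terms. Each row of $Z_t\Lambda^{-1/2}$ has squared norm $m\ell_i^\lambda\le\tau:=d^\lambda_{\max}/b$. Also, $\Lambda^{-1/2}S\Lambda^{-1/2}\preceq I$. After conjugation by $\Lambda^{-1/2}$, each term therefore has norm at most $2\tau$, and both matrix variances of each sum are at most $\tau$.

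The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) bounds the probability that such a sum has norm above $\xi$ by

$$2mn\exp\left(-\frac{\xi^2}{2\tau+4\tau\xi/3}\right)\le\frac\delta3 .$$

Up to transposition, there are only three distinct sums. So with probability at least $1-\delta$, for all $t$ and $u$,

$$|\Delta_tu|_*\le\xi|u|,\qquad|\Gamma_tu|_*\le\xi|u|,\qquad\|Z_tu\|\le\sqrt{1+\xi}\,|u| .\tag{9}$$

*Step 2: The equation for one pass.* Put $z^t=w_t-w_\star$ and $f_t=K^{1/2}z^t$, so that $\|z^t\|_{K_\lambda}^2=\|z^t\|^2+\|f_t\|^2$. Let $u_j^t$ be the value of $K^{1/2}(w-w_\star)$ after block $j$ of pass $t$, and stack these vectors into $u^t$. Then $f_t=u_m^t$.

An exact block solve makes the residual on that block zero. Each coordinate is updated once per pass, so $z^t=-Z_tu^t$. Let $D$ be the $m\times m$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. Recording the change in $K^{1/2}(w-w_\star)$ at each step gives

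$$(D\otimes I+Z_t^TZ_t)u^t=e_1\otimes f_{t-1}-Z_t^Tz^{t-1}.\tag{10}$$

Using $z^t=-Z_tu^t$ and $QZ_t^Tz^t=\frac1m\mathbf 1\otimes f_t$, equation (10) at pass $t+1$ becomes

$$(D\otimes I+S)u^{t+1}=\left(e_1-\tfrac1m\mathbf 1\right)\otimes f_t+r_t,\tag{11}$$

where $r_t=(\Gamma_t-Q\Delta_t)u^t-\Delta_{t+1}u^{t+1}$. By (9), $|r_t|_*\le2\xi|u^t|+\xi|u^{t+1}|$.

*Step 3: Solving the averaged equation.* The left side of (11) decouples in an eigenbasis of $K/m$. For an eigenvalue $s$, set $q=1/(1+s)$. The matrix $G=(D+sI)^{-1}$ is lower triangular Toeplitz, with first column $(q,\dots,q^m)^T$. We have

$$\sum_{j=1}^mq^j\le\min\{m,1/s\}\le\frac2{s+1/m}.$$

This bounds both $\|G\|$ and the squared norm of every row and column of $G$. Moreover,

$$e_m^TG\left(e_1-\tfrac1m\mathbf 1\right)=-g(s),\qquad g(s):=\frac1m\sum_{j=1}^mq^j-q^m .$$

Writing $q=e^{-x/m}$ and comparing the sum with an integral shows that $0\le g(s)\le\gamma_\star$. Thus (11) implies

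$$|u^{t+1}|\le2\sqrt2\,\|f_t\|+2|r_t|_*,\qquad\|f_{t+1}+g(K/m)f_t\|\le\sqrt2\,|r_t|_* .$$

Substituting the bound on $r_t$ and using $\xi\le1/200$ yields

$$|u^{t+1}|\le4\|f_t\|+6\xi|u^t|,\qquad\|f_{t+1}+g(K/m)f_t\|\le6\xi\|f_t\|+5\xi|u^t| .\tag{12}$$

*Step 4: Upper bound.* Let $V_t=\|f_t\|+25\xi|u^t|$. Since $\gamma_\star>0.2$, (12) gives, for $t\ge1$,

$$V_{t+1}\le(\gamma_\star+106\xi)\|f_t\|+(0.2+6\xi)\,25\xi|u^t|\le(\gamma_\star+106\xi)V_t .$$

For the first pass, (9), (10) and the bounds on $G$ give

$$|u^1|\le\sqrt2\,\|f_0\|+2\sqrt{1+\xi}\,\|z^0\|+2\xi|u^1|,$$

so $|u^1|\le4\|z^0\|_{K_\lambda}$. SAP never increases the $K_\lambda$-norm error, and hence $V_1\le2\|z^0\|_{K_\lambda}$. Finally, (9) and (12) imply

$$\|z^{t+1}\|_{K_\lambda}\le\sqrt{1+\xi}\,|u^{t+1}|+\|f_{t+1}\|\le6V_t .$$

This proves the stated bound.

*Step 5: Sharpness.* Take $K=x_\star\mathbf 1\mathbf 1^T/n$, which has $d^\lambda_{\max}<1$. Every $f_t$ is a multiple of $\mathbf 1$, and $\gamma_m:=g(x_\star/m)\to\gamma_\star$ as $m\to\infty$. Choose $m$ with $\gamma_m\ge0.29$, any $\xi\le1/2000$, and $n$ large enough for the hypothesis on $b$.

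Start from $z^0=-K^{1/2}\mathbf 1$. Then $z^0=-Z_0u^0$ with $Z_0:=Z_2$ and $u^0:=\mathbf 1\otimes\mathbf 1$, so (11) and (12) also hold at $t=0$. For $U_t=\|f_t\|-25\xi|u^t|$, they give

$$U_{t+1}\ge(\gamma_m-106\xi)\|f_t\|-(0.2+6\xi)\,25\xi|u^t|\ge(\gamma_m-106\xi)U_t .$$

Since $\|f_0\|=x_\star\sqrt n$ and $|u^0|=\sqrt{(1+x_\star)n}$, we have $U_0>0$. Therefore $\|z^t\|_{K_\lambda}\ge(\gamma_m-106\xi)^tU_0$. Letting $m\to\infty$ and $\xi\to0$ shows that $\gamma_\star$ cannot be decreased. ∎

## References

- N. Anari and M. Dereziński. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. *FOCS*, 2020.
- M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.
- C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.
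- M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025a.
- M. Dereziński, D. Needell, E. Rebrova, and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025b.
- J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 2015.
- R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 2015.
- D. Kim, J. Lee, and C. Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. *ICML*, 2025.
- C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis*, 2019.
- Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026.
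- A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 2001.
- P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 2017.
- P. Rathore, Z. Frangella, J. Yang, M. Dereziński, and M. Udell. Have ASkotch: a neat solution for large-scale kernel ridge regression. arXiv:2407.10070, 2024.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.
- *Tight complexity of randomly permuted coordinate descent.* arXiv:2612.09654, 2026.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.
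- K. Wu, J. Wenger, H. Jones, G. Pleiss, and J. R. Gardner. Large-scale Gaussian processes via alternating projection. *AISTATS*, 2024.
- P. Xiao, Z. Xiao, and R. Sun. Two symmetrized coordinate descent methods can be $O(n^2)$ times slower than the randomized version. *SIAM Journal on Optimization*, 2021.
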